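# Distributed principal eigenvector estimation over random spanning trees: a gap-free asymptotic rate for positively correlated sensor signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DACMEE algorithm of Bertrand and Moonen estimates the principal eigenvectors of a network-wide covariance matrix from signals that are fused along a spanning tree. We show that the choice of this tree can change the order of the convergence rate. We propose to draw a new tree in every iteration, with probability proportional to the product of the signal correlations on its links. The analysis assumes exact second-order statistics and a uniformly random updating node. We treat two classes of positively correlated signals: short-range correlation on an arbitrary graph, and planar fields whose correlation length may be arbitrarily large. In both, the estimate of the principal eigenvector converges from every positive starting point. Near the solution, its expected error contracts by a factor $1-c/K$ per iteration, where $K$ is the number of nodes and $c$ depends only on local model parameters, not on $K$ or the eigengap. With multi-sensor nodes, a fully-connected network is faster by at most a constant factor. In contrast, for an example on the square grid, every fixed tree is slower by a factor $\Omega(K^{1/5})$. For $Q$ eigenvectors, the local bound holds with $c$ multiplied by $(\lambda_Q-\lambda_{Q+1})/(\lambda_1-\lambda_{Q+1})$. Our bound on the initial phase still depends on the eigengap.**

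***Index Terms*—Wireless sensor networks, distributed principal component analysis, convergence rate, random spanning trees**

## I. Introduction

### A. Context and contribution

When each node of a sensor network observes a few entries of a stochastic vector, principal component analysis requires correlations that no node can measure on its own. The distributed adaptive covariance matrix eigenvector estimation (DACMEE) algorithm [1] obtains $Q$ eigenvectors while the nodes exchange only $Q$-channel fused signals. The network is pruned to a tree, the signals are summed along its branches, and one node at a time solves a small eigenvalue problem.

The analysis in [1] gives no rate, and it does not say how to choose the tree. In the simulations of [1], trees are not much slower than fully-connected networks, but the authors warn that this may depend on the signals. So how much speed does pruning cost, and can a good tree avoid the loss? The question matters most in large deployments, where the eigengap can shrink as the network grows.

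We show that the loss can be polynomial in the number of nodes $K$ for every fixed tree. For two natural signal classes it becomes a constant if the tree is redrawn at random. The update rule of [1] is left unchanged.

1. For any pruning policy, a single coefficient $\gamma$ governs the local rate. Halving a small error takes on the order of $K/\gamma$ iterations (Theorem III.1). If the nodes have more than $Q$ sensors and update equally often, then $\gamma\le1$, even in a fully-connected network.
2. We introduce *Kirchhoff pruning*, which draws the tree with probability proportional to the product of its link correlations. On average, rescaling one branch of this tree applies the inverse of the network Laplacian. This gives a bound on $\gamma$ that needs no sign assumption (Theorem IV.2).
3. For the two classes of positively correlated signals in Section II-C and for $Q=1$, this bound is independent of $K$ and of the eigengap (Theorem IV.3). We also prove convergence from every positive starting point, and give an explicit error level at which the gap-free phase has begun (Theorem IV.4).
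4. No fixed tree achieves this when the nodes update equally often (Theorem V.1).

For the grid example of Section V, the results are as follows.

| Signals available to the updating node | Iterations to halve a small error |
|---|---|
| One network-wide sum ([1], Remark IV) | $\Theta(K^2)$ |
| Branch sums of any fixed tree | $\Omega(K^{6/5})$ |
| Branch sums under Kirchhoff pruning | $\Theta(K)$ |
| All $K-1$ fused signals (fully-connected network) | $\Theta(K)$ |

As in the analysis of [1], covariances are assumed to be estimated without error. The updating node is drawn at random, whereas [1] uses a round-robin order. Optimality is always meant within the DACMEE family, in which one node updates per iteration.

### B. Relation to prior work

DACMEE is now a special case of the distributed adaptive signal fusion framework [2], [3]. That framework allows a new tree in every iteration and comes with conditions for convergence. Pruning strategies for a related algorithm are compared in [4], with the aim of giving the updating node many neighbors. We are not aware of a published rate for these algorithms that captures the effect of the tree. Our results show that the shape of the branches matters, even when no node has more than four neighbors.

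Several ingredients come from numerical linear algebra. Theorem III.1 adapts the standard analysis of randomized subspace correction [5], [6]. The splitting condition in Section IV is of the type used in [7]. Rescaling pieces of the current iterate is the idea behind iterative aggregation for Markov chains [8], whose local rate is analyzed in [9]. Multilevel eigensolvers are analyzed in [10]. These methods avoid a slow rate by solving a coarse problem or by using a hierarchy of meshes. A node in a tree has neither, since it can rescale only a few branches.

The closest earlier work is the cut-toggling solver for Laplacian linear systems of Henzinger, Jin, Peng and Williamson [11], which is dual to the solver of [12]. It updates along the cuts of one low-stretch tree, and its iteration count is proportional to the total stretch. Our starting point is that DACMEE on a tree is a nonlinear form of cut toggling. Redrawing the tree replaces the stretch by $K-1$. The underlying identity is a consequence of the classical all-minors matrix-tree theorem [13]. Determinantal sampling has been used in a similar spirit for coordinate descent [14].

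Perron vectors can be computed centrally in nearly linear time by a different method [15]. Accelerated power methods (see, e.g., [16]) update all entries at once. Their iteration count scales with the inverse square root of the relative eigengap, which may be smaller or larger than $K$.

### C. Paper outline

Section II describes the update and the signal models. Section III determines the local rate of a general pruning policy. Section IV introduces and analyzes Kirchhoff pruning. Section V contains the lower bounds, and Section VI concludes. The longer proofs are collected in Section VII.

## II. Preliminaries

### A. Problem statement

Consider a connected network with node set $\mathcal K=\{1,\dots,K\}$, $K\ge2$. Node $k$ observes $M_k$ real zero-mean sensor signals. Let $y$ stack all $M=\sum_kM_k$ signals, and let $R$ be its covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. We assume that $\lambda_1>\lambda_2$ and $\lambda_Q>\lambda_{Q+1}$.

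The $M\times Q$ matrix $U$ contains the $Q$ orthonormal principal eigenvectors, and $u$ is its first column. We write

$$A=\lambda_1I-R,\qquad \theta=\frac{\lambda_Q-\lambda_{Q+1}}{\lambda_1-\lambda_{Q+1}} .\tag{1}$$

For $Q=1$ we have $\theta=1$, however small the eigengap is. The error of an estimate $X$ with $X^TX=I_Q$ is

$$\varepsilon(X)=\lambda_1+\dots+\lambda_Q-\operatorname{Tr}(X^TRX).\tag{2}$$

Nodes are indexed by $k,l,q$ and sensors by $a,b,s$. We write $a\in k$ if sensor $a$ belongs to node $k$. For a set of nodes $B$, the matrix $X_B$ is $X$ with all rows outside $B$ set to zero, and $X_k=X_{\{k\}}$. The same notation applies to vectors. The space of vectors supported on node $k$ is $\mathcal H_k$, and $\circ$ is the entrywise product.

### B. The DACMEE update and pruning policies

Let $q$ be the updating node and $\mathcal B$ a partition of $\mathcal K\setminus\{q\}$. Node $q$ has its own signals and receives the sums $X_B^Ty$ for $B\in\mathcal B$. It computes the next estimate by minimizing (2) over all orthonormal matrices with columns in

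$$\mathcal S(X)=\mathcal H_q+\sum_{B\in\mathcal B}\operatorname{Range}(X_B).\tag{3}$$

Since this space contains $\operatorname{Range}(X)$, the error never increases. The three versions in [1] correspond to three partitions.

- In a *fully-connected* network, $\mathcal B$ consists of singletons.
- In a *tree* $T$, it consists of the branches at $q$, i.e., the components of $T-q$.
- In the *summed* version, it has a single element.

A *policy* is a probability distribution on the pairs $(q,\mathcal B)$, from which a new pair is drawn in each iteration. It may depend on $\operatorname{Range}(X)$, provided that it is continuous at $\operatorname{Range}(U)$. A policy is *fair* if $q$ is uniformly distributed.

### C. Signal models

**Model A (short-range correlation on any graph).** The matrix $R$ is entrywise nonnegative and irreducible. Sensors on distinct nodes that are not linked are uncorrelated. Any two sensors of the same node have covariance at least $\varrho>0$. We define

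$$\kappa=(\lambda_1-\lambda_M)/\varrho ,\tag{4}$$

with $\kappa=0$ if every node has a single sensor. Since $\lambda_1$ is at most the largest row sum of $R$, $\kappa$ is bounded by local quantities. The correlations between nodes may be arbitrarily weak and arbitrarily uneven.

**Model B (planar field).** The nodes are points in the plane with mutual distances at least 1. For some $d\ge1$:

- every link has length at most $d$;
- every node has $m$ sensors, at positions $p_a$ within distance $d$ of the node;
- any two nodes are joined by a path whose nodes lie within distance $d$ of the segment between them.

A rectangular grid is an example. The covariance matrix has the form

$$R=\Sigma+\sigma^2I,\qquad \Sigma_{ab}=\exp\big(-\psi(\|p_a-p_b\|/\ell)\big),\tag{5}$$

with correlation length $\ell\ge d$. The function $\psi$ is convex, nondecreasing, 1-Lipschitz and not constant, with $\psi(0)=0$. This includes the exponential kernel $e^{-t}$ and the Matérn kernel $(1+t)e^{-t}$. Here all pairs of nodes are correlated, whether they are linked or not.

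In both models, $u$ can be taken entrywise positive. With $c_{ab}=R_{ab}u_au_b$, the relation $Au=0$ gives the classical ground-state identity

$$(u\circ h)^TA\,(u\circ h)=\sum_{a<b}c_{ab}(h_a-h_b)^2=:\mathcal D(h).\tag{6}$$

## III. The local rate of a pruning policy

For $j\le Q$, the form $\|e\|_j^2=e^T(\lambda_jI-R)e$ is positive definite on $U^\perp$, the orthogonal complement of $\operatorname{Range}(U)$. For a pair $(q,\mathcal B)$, let $P_j$ be the projector of $U^\perp$ onto

$$\mathcal W=\mathcal S(U)\cap U^\perp$$

that is orthogonal with respect to this form. The *rate coefficient* of a policy is

$$\gamma=K\,\min_{j\le Q}\ \min_{0\ne e\in U^\perp}\frac{\mathbb E\|P_je\|_j^2}{\|e\|_j^2},\tag{7}$$

where the pair is drawn from the policy at $U$.

**Theorem III.1.** *For every policy, the following holds.*

*(a) For every $\gamma'<\gamma$ there is an $\varepsilon_0>0$ such that $\varepsilon(X^i)\le\varepsilon_0$ implies*

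$$\mathbb E\{\varepsilon(X^{i+1})\mid X^i\}\le(1-\gamma'/K)\,\varepsilon(X^i).$$

*(b) If every $U_k$ has rank $Q$, then for every $n\ge1$,*

$$\limsup_{\varepsilon(X^0)\to0}\ \frac{\mathbb E\,\varepsilon(X^n)}{\varepsilon(X^0)}\ \ge\ (1-\gamma/K)^{2n}.$$

*Proof:* See Appendix VII-A. ∎

The next theorem gives the range within which the choice of tree can have an effect.

**Theorem III.2.** *Let $\gamma_{\rm FC}$ be the rate coefficient of the fair fully-connected policy. Every fair policy satisfies*

$$\frac{\lambda_Q-\lambda_{Q+1}}{\lambda_Q-\lambda_M}\le\gamma\le\gamma_{\rm FC}.$$

*If $M>KQ$, then $\gamma_{\rm FC}\le1$.*

*Proof:* See Appendix VII-B. ∎

The lower end of this range vanishes with the eigengap. Our aim is to come within a constant of the upper end with a tree.

## IV. The DACMEE algorithm with Kirchhoff pruning

### A. Algorithm derivation

Assign weights $w_{kl}\ge0$ to the links, such that the links of positive weight connect the network. Let $L$ be the weighted Laplacian, so that $g^TLg=\sum_{\{k,l\}}w_{kl}(g_k-g_l)^2$. Let $G$ be the inverse of $L$ with row and column 1 deleted, padded with zeros to size $K\times K$. For a set of nodes $B$, let $\mathbf 1_B\in\mathbb R^K$ be its indicator vector and $w(\partial B)$ the total weight of the links that leave it.

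Draw a spanning tree $T$ with

$$\Pr(T)=\frac1\tau\prod_{\{k,l\}\in T}w_{kl},\tag{8}$$

where $\tau$ is the normalizing constant. For $q\ne1$, let $B(T,q)$ consist of $q$ and all nodes whose path to node 1 in $T$ passes through $q$.

**Theorem IV.1.** *Under (8),*

$$\mathbb E\sum_{q\ne1}\frac{\mathbf 1_{B(T,q)}\mathbf 1_{B(T,q)}^T}{w(\partial B(T,q))}=G.\tag{9}$$

*Proof:* Delete from $T$ the first link on the path from $q$ to node 1. What remains is a spanning forest $F$ with two components, and $B(T,q)$ is the component $B_F$ that does not contain node 1. This is a bijection between the pairs $(T,q)$ and the pairs consisting of such a forest and a link between its components.

Summing over that link produces a factor $w(\partial B_F)$, which cancels the denominator. The left-hand side of (9) therefore equals $\tau^{-1}\sum_Fw(F)\mathbf 1_{B_F}\mathbf 1_{B_F}^T$, where $w(F)$ is the product of the weights in $F$. Its $(k,l)$ entry is $\tau^{-1}$ times the weight of the forests with $k,l\in B_F$. By the all-minors matrix-tree theorem [13], this is $G_{kl}$. ∎

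To see the use of (9), consider a linear system with matrix $L$ and current error $g$. An exact line search along $\mathbf 1_B$ lowers $g^TLg$ by $(\mathbf 1_B^TLg)^2/w(\partial B)$. For $B=B(T,q)$ with a uniformly random $q\neq1$, the expected decrease is

$$\frac{g^TLGLg}{K-1}=\frac{g^TLg}{K-1}.$$

Every error direction is thus reduced at the same rate, whatever the spectrum of $L$.

DACMEE performs a search of this kind. The set $B(T,q)$ is a union of $\{q\}$ and branches at $q$, so (3) allows the estimate to be rescaled on it. By (6), the natural weight of a link $\{k,l\}$ is $u_k^TRu_l$. This is the correlation between the fused signals of its two nodes at the solution. Replacing $u$ by its current estimate gives the algorithm in Table I.

**TABLE I. DACMEE with Kirchhoff pruning.**

1) Set $i\leftarrow0$ and choose an orthonormal $X^0$.
2) Let $x$ be a unit vector in $\operatorname{Range}(X^i)$ that maximizes $x^TRx$. After an update of [1], this is the first column of $X^i$. Give each link the weight $w_{kl}=|x_k^TRx_l|$.
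3) Draw $T$ according to (8). If $\tau=0$, take any spanning tree.
4) Draw $q$ uniformly from $\mathcal K$, independently of $T$.
5) Compute $X^{i+1}$ with the DACMEE update at node $q$ on the tree $T$.
6) Set $i\leftarrow i+1$ and repeat from step 2.

### B. Convergence analysis

We call $C$ a *splitting constant* for the weights $w$ if there is a $\beta>0$ with the following two properties.

**(S1)** For every set of nodes $B$, $\;u_B^TAu_B\le\beta\,w(\partial B)$.

**(S2)** Every $e\in\mathbb R^M$ can be written as $e=\sum_k(g_ku_k+f_k)$, with scalars $g_k$ and vectors $f_k\in\mathcal H_k$, such that

$$\beta\,g^TLg+\sum_kf_k^TAf_k\le C\,e^TAe .\tag{10}$$

Neither property refers to a tree. Let $\hat w_{kl}=|u_k^TRu_l|$ denote the weights at the solution.

**Theorem IV.2.** *Assume that the links with $\hat w_{kl}>0$ connect the network, and that $C$ is a splitting constant for $\hat w$. Then Kirchhoff pruning has*

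$$\gamma\ge\frac{\theta}{2C}.$$

*If (10) can always be met with all $f_k=0$, then $\gamma\ge\theta/C$.*

*Proof:* See Appendix VII-C. ∎

Theorem IV.2 makes no assumption on the signs in $R$. For positively correlated signals, it leads to our main result.

**Theorem IV.3.** *(a) In Model A, $C=3+4\kappa$ is a splitting constant for $\hat w$. Hence Kirchhoff pruning has*

$$\gamma\ge\frac{\theta}{6+8\kappa}.$$

*If every node has a single sensor, then $\gamma\ge\theta$.*

*(b) In Model B, there is a splitting constant $C$ for $\hat w$ that depends only on $d$ and $\psi$. Hence $\gamma\ge\theta/(2C)$ for all $K$, $m$, $\sigma$ and $\ell\ge d$.*

*Proof:* See Appendix VII-D. ∎

For $Q=1$, these bounds involve neither the network size nor the eigengap. If in addition $M>K$, Theorem III.2 shows that the fully-connected network has a rate coefficient at most $2C$ times larger.

It remains to relate this local rate to a complete run of the algorithm. Let $\mathcal R$ be the smallest number such that

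$$(h_a-h_b)^2\le\mathcal R\,\mathcal D(h)\quad\text{for all } h,a,b.\tag{11}$$

This is the largest effective resistance between two sensors when the $c_{ab}$ are viewed as conductances.

**Theorem IV.4.** *Consider Model A or B with $Q=1$, and let $C$ be as in Theorem IV.3. Start the algorithm of Table I from an entrywise positive vector, and write $\varepsilon_i=\varepsilon(X^i)$.*

*(a) In every iteration, with $u_{\min}=\min_au_a$,*

$$\mathbb E\{\varepsilon_{i+1}\mid X^i\}\le\Big(1-\frac{u_{\min}^2(\lambda_1-\lambda_2)}{K(\lambda_1-\lambda_M)}\Big)\varepsilon_i .$$

*(b) From the first iteration with $\varepsilon_i\le1/(4\mathcal R)$ onwards,*

$$\mathbb E\{\varepsilon_{i+1}\mid X^i\}\le\Big(1-\frac1{4608\,CK}\Big)\varepsilon_i .$$

*(c) With probability one, $\;\limsup_{i\to\infty}\varepsilon_i^{1/i}\le1-\dfrac1{2CK}$.*

*Proof:* See Appendix VII-E. ∎

In the grid example of Section V, $\mathcal R=O(K\log K)$ [17] and the eigengap is $\Theta(1/K)$. There, the gap-free phase has begun once the error is below the eigengap by a logarithmic factor. Part (a) is our only bound on the time needed to reach that level, and it is not gap-free.

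**Remark I) Cost and accuracy of the weights:** The signal flow in step 5 is that of [1]. To measure $w_{kl}$, each node also shares the scalar signal $x_k^Ty$ with its neighbors. The tree can then be drawn from the weights alone, e.g., with Wilson's algorithm [18].

Rough weights are sufficient. If $\alpha_1w\le w'\le\alpha_2w$ on all links, replacing $\beta$ by $\beta/\alpha_1$ shows that

$$C'=C\,\alpha_2/\alpha_1\tag{12}$$

is a splitting constant for $w'$. In particular, uniformly random spanning trees achieve the same order whenever the $\hat w_{kl}$ are within a constant factor of each other.

**Remark II) Correlation that does not follow the links:** The proofs use only that (3) contains $\mathcal H_q$ and the restriction of the estimate to $B=B(T,q)$. The two sums over $B\setminus\{q\}$ and $\mathcal K\setminus B$ can be carried by any physical tree with $2Q$ channels per link. At that price, $T$ may be drawn from the complete graph on $\mathcal K$. The results for Model A then hold without the condition that unlinked nodes are uncorrelated, although weights are needed for all pairs of nodes.

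## V. Lower bounds

### A. Fixed trees

Consider the $n\times n$ grid with $K=n^2$ nodes and unweighted Laplacian $L_0$. Give each node two sensors, let $o=(1,1)^T/\sqrt2$, and take $Q=1$ and

$$R=I+(8I-L_0)\otimes oo^T.\tag{13}$$

This is an instance of Model A with $\lambda_1=9$, $\lambda_M=1$ and $\varrho=2$. By Theorems III.2 and IV.3, both Kirchhoff pruning and the fully-connected policy have $1/38\le\gamma\le1$.

**Theorem V.1.** *For (13) with a uniformly random updating node, every fixed spanning tree of the grid has $\gamma=O(K^{-1/5})$, with an absolute implied constant. The summed version has $\gamma=\Theta(1/K)$.*

*Proof:* See Appendix VII-F. ∎

By Theorem III.1(b), this slowdown occurs in the nonlinear algorithm itself. The theorem does not cover rules that choose a different tree for each updating node, as in [2].

**Remark III) Unequal update frequencies:** A fixed tree can do better if some nodes update more often, as in [11]. Let $w_q>0$ be the weight of the link from $q$ towards node 1, and let $s_q=w(\partial B(T,q))/w_q$, with $s_1=0$. Then $\mathrm{st}=\sum_qs_q$ is the total stretch of $T$. Draw $q$ with probability $1/(2K)+s_q/(2\,\mathrm{st})$.

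The Laplacian of $T$ is dominated by $L$, so (9) applied to $T$ alone gives $\sum_{q\ne1}\mathbf 1_{B(T,q)}\mathbf 1_{B(T,q)}^T/w_q\succeq G$. With this inequality in place of (9), the proof of Theorem IV.2 yields $K/\gamma=O(C\,(K+\mathrm{st})/\theta)$.

### B. General covariance matrices

Some assumption on $R$ is needed, whatever trees are used.

**Theorem V.2.** *Fix a network in which no node is linked to all others, with two sensors per node and $Q=1$. There are covariance matrices $R_\delta$ with $\gamma_{\rm FC}=1$ for which every policy based on spanning trees has $\gamma=O(\delta)$ as $\delta\to0$. The implied constant depends only on the network.*

*Proof:* Let $z\perp\mathbf 1$ be a unit vector with distinct entries. Put $u=\mathbf 1\otimes o/\sqrt K$, $\;e=z\otimes o$ and $R_\delta=uu^T+(1-\delta)ee^T$.

In the fully-connected case, $\mathcal S(U)$ contains $\mathbb R^K\otimes o$. On the orthogonal complement of that space we have $A=I$, and node $q$ removes exactly its own coordinate. Hence $\gamma_{\rm FC}=1$.

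In a tree, some branch at $q$ has at least two nodes, so $e\notin\mathcal W$. There are finitely many spaces $\mathcal W$, and they do not depend on $\delta$. Hence there is a $c>0$ with $v^TAv\ge\|v\|^2-(e^Tv)^2\ge c\|v\|^2$ on all of them. Since $Ae=\delta e$, we obtain $\|P_1e\|_1^2\le\delta^2/c$, whereas $\|e\|_1^2=\delta$. ∎

## VI. Conclusions

We have characterized the local rate of DACMEE for an arbitrary pruning policy. For two classes of positively correlated signals, redrawing the tree from the Kirchhoff distribution makes the asymptotic rate for the principal eigenvector independent of the eigengap. Each halving of the error then takes a constant number of updates per node, as in a fully-connected network. On a grid, every fixed tree with equal update frequencies is polynomially slower.

We have not determined whether the initial phase is also gap-free. The round-robin order and the effect of finite observation windows remain open as well.

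## VII. Appendix

### A. Proof of Theorem III.1

*Proof outline:* In a chart around $U$, the error is quadratic to leading order. One update then acts on column $j$ of the chart variable as $I-P_j$.

*Proof (part a):* The subspace $\operatorname{Range}(U)$ is the unique minimizer of (2). By compactness, a small $\varepsilon(X)$ implies that $\operatorname{Range}(X)=\operatorname{Range}(U+E)$ for a unique small $E=[e_1\ \cdots\ e_Q]$ with $U^TE=0$. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_Q)$,

$$\varepsilon(X)=\operatorname{Tr}\big[(I+E^TE)^{-1}(E^TE\Lambda-E^TRE)\big]=\sum_j\|e_j\|_j^2+O(\|E\|^4).\tag{14}$$

Fix $(q,\mathcal B)$. Write each $v\in\mathcal W$ as $v=v_q+\sum_BU_B\,t_B$, with coefficient vectors $t_B$ that depend linearly on $v$. Define

$$v'=v_q+\sum_B(U+E)_B\,t_B,\qquad \Phi v=v'-(U+E)U^Tv'.$$

Then $\Phi v\in\mathcal S(X)\cap U^\perp$ and $\Phi v=v+O(\|E\|\,\|v\|)$. The chart point with columns $e_j-\Phi P_je_j$ therefore represents a subspace of $\mathcal S(X)$. The update $X^+$ is at least as good, so

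$$\varepsilon(X^+)\le\sum_j\|(I-P_j)e_j\|_j^2+O(\|E\|^3).\tag{15}$$

There are finitely many pairs $(q,\mathcal B)$, so the remainder is uniform. Their probabilities converge as $E\to0$. Averaging (15) and using (7) and (14) gives $\mathbb E\,\varepsilon(X^+)\le(1-\gamma/K+o(1))\,\varepsilon(X)$.

*Proof (part b):* Under the rank condition, $\mathcal S(X)$ and $\mathcal S(U)$ have the same dimension for small $E$. Hence $\Phi$ maps $\mathcal W$ onto $\mathcal S(X)\cap U^\perp$. The columns of $E^+-E$ lie in the latter space, and $\|E^+\|=O(\|E\|)$ because the error does not increase. Thus $e_j^+=e_j+v_j+O(\|E\|^2)$ for some $v_j\in\mathcal W$, and (14) gives

$$\varepsilon(X^+)=\sum_j\Big(\|(I-P_j)e_j\|_j^2+\|P_je_j+v_j\|_j^2\Big)+O(\|E\|^3).$$

Comparing with (15), we find $e_j^+=(I-P_j)e_j+O(\|E\|^{3/2})$.

Let $j$ and $e$ attain the minimum in (7). The operator $\mathbb EP_j$ is self-adjoint for $\|\cdot\|_j$ and has quadratic form $\mathbb E\|P_je\|_j^2$. So $e$ is an eigenvector of it, with eigenvalue $\gamma/K$.

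Let $E^0$ have column $j$ equal to $te$ and all other columns zero. As $t\to0$, the law of the first $n$ pairs tends to that of independent draws from the policy at $U$. Hence $\mathbb E\,e_j^n/t\to(1-\gamma/K)^ne$. The claim follows from Jensen's inequality and (14). ∎

### B. Proof of Theorem III.2

Let $\Pi=I-UU^T$, so that $\mathcal W=\Pi\mathcal S(U)$. For $e\in U^\perp$ and $r=(\lambda_jI-R)e$ we have $r\in U^\perp$, and therefore

$$\|P_je\|_j^2=\max_{v\in\mathcal S(U)}\frac{(r^Tv)^2}{\|\Pi v\|_j^2},\tag{16}$$

with the convention $0/0=0$. Choosing $v=r_q$ shows that (16) is at least $\|r_q\|^2/(\lambda_j-\lambda_M)$. Summing over $q$ gives

$$K\,\mathbb E\|P_je\|_j^2\ge\frac{\|r\|^2}{\lambda_j-\lambda_M}\ge\frac{\lambda_j-\lambda_{Q+1}}{\lambda_j-\lambda_M}\,\|e\|_j^2 .$$

The last ratio is smallest for $j=Q$, which proves the lower bound. For each $q$, the space (3) is largest in the fully-connected case, so $\gamma\le\gamma_{\rm FC}$.

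In that case, $\mathcal S(U)=\mathcal H_q+\mathcal C$ with $\mathcal C=\sum_k\operatorname{Range}(U_k)$. Let $\mathcal N$ be the $\|\cdot\|_j$-orthogonal complement of $\mathcal C\cap U^\perp$ in $U^\perp$. Its dimension is $\sum_k(M_k-\operatorname{rank}U_k)$, which is positive if $M>KQ$. On $\mathcal N$, the operator $P_j$ is a projector of rank $M_q-\operatorname{rank}U_q$. The restriction of $\mathbb EP_j$ to $\mathcal N$ thus has trace $\dim\mathcal N/K$, and hence an eigenvalue of at most $1/K$. ∎

### C. Proof of Theorem IV.2

*Proof outline:* Identity (9) controls the part $\sum_kg_ku_k$ of the splitting, and the local spaces control the rest. We state this as a lemma, because it is needed again in Appendix VII-E.

**Lemma VII.1.** *Let $T$ be drawn from (8) for weights with splitting constant $C$, and let $q$ be uniform and independent of $T$. Let $F$ be a linear functional on $\mathbb R^M$ with $F(u)=0$. Suppose that $Z=Z(T,q)\ge0$ satisfies*

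$$F(v)^2\le Z\;v^TAv\tag{17}$$

*for all $v\in\mathcal H_q$ and, if $q\ne1$, for $v=u_{B(T,q)}$. Then for all $e$,*

$$F(e)^2\le2CK\,(\mathbb EZ)\;e^TAe.$$

*The factor 2 can be dropped if (10) holds with all $f_k=0$.*

*Proof:* Put $\Gamma=K\,\mathbb EZ=\sum_q\mathbb E_TZ(T,q)$, and split $e$ as in (S2). By (17) and the Cauchy–Schwarz inequality,

$$\Big|\sum_qF(f_q)\Big|\le\sqrt\Gamma\,\Big(\sum_qf_q^TAf_q\Big)^{1/2}.\tag{18}$$

Define $\xi\in\mathbb R^K$ by $\xi_k=F(u_k)$, so that $\sum_k\xi_k=0$. For $B=B(T,q)$, (17) and (S1) give $(\xi^T\mathbf 1_B)^2/w(\partial B)\le\beta Z$. Summing over $q\neq1$ and averaging over $T$, identity (9) yields $\xi^TG\xi\le\beta\Gamma$.

Adding a constant to $g$ changes neither $\xi^Tg$ nor $g^TLg$, so in bounding these we may take $g_1=0$. Then

$$|\xi^Tg|\le(\xi^TG\xi)^{1/2}(g^TLg)^{1/2}\le\sqrt\Gamma\,(\beta\,g^TLg)^{1/2}.\tag{19}$$

Since $F(e)=\xi^Tg+\sum_qF(f_q)$, the lemma follows from (18), (19) and (10). ∎

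*Proof of the theorem:* As $\varepsilon(X)\to0$, the vector $x$ in Table I tends to $\pm u$. The weights then tend to $\hat w$, so the policy is continuous at $U$.

Fix $j$ and $e\in U^\perp$, and let $F(v)=r^Tv$ with $r=(\lambda_jI-R)e$. Then $F(u)=0$. Moreover, $\|\Pi v\|_j^2\le v^TAv$ for all $v$. By (16), condition (17) holds with $Z=\|P_je\|_j^2$. The lemma gives

$$\|e\|_j^4=F(e)^2\le2CK\;\mathbb E\|P_je\|_j^2\;\,e^TAe .$$

For every $\lambda\le\lambda_{Q+1}$ we have $(\lambda_j-\lambda)/(\lambda_1-\lambda)\ge\theta$, so $e^TAe\le\|e\|_j^2/\theta$. Both claims now follow from (7). ∎

### D. Proof of Theorem IV.3

Write $e=u\circ h$. By (6), $e^TAe=\mathcal D(h)$, and $u_B^TAu_B$ is the sum of $c_{ab}$ over the sensors $a$ inside $B$ and $b$ outside $B$. Also, $\hat w_{kl}=\sum_{a\in k,\,b\in l}c_{ab}$. In both models the links of positive weight connect the network.

Once $g$ is chosen, we set $\phi_a=h_a-g_k$ for $a\in k$ and $f_k=(u\circ\phi)_k$. This gives a splitting of $e$.

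*Proof (part a):* Correlated nodes are linked, so (S1) holds with $\beta=1$. If every node has one sensor, the choice $g=h$ gives $f_k=0$ and $C=1$, and hence $\gamma\ge\theta$.

In general, write $\mathcal D=\mathcal D_{\rm in}+\mathcal D_{\rm out}$, where $\mathcal D_{\rm in}$ collects the pairs of sensors on the same node. Choose $g_k=\sum_{a\in k}u_ah_a/\sum_{a\in k}u_a$. The contribution of node $k$ to $\mathcal D_{\rm in}(h)$ is at least

$$\varrho\sum_{\substack{a<b\\ a,b\in k}}u_au_b(h_a-h_b)^2=\varrho\Big(\sum_{a\in k}u_a\Big)\sum_{a\in k}u_a\phi_a^2\ \ge\ \varrho\sum_{a\in k}u_a^2\phi_a^2 .$$

Let $\omega_a$ be the sum of $c_{ab}$ over the sensors $b$ on other nodes. The eigenvalue equation gives $\omega_a\le(\lambda_1-R_{aa})u_a^2\le(\lambda_1-\lambda_M)u_a^2$. Hence

$$\sum_a\omega_a\phi_a^2\le\kappa\,\mathcal D_{\rm in}(h).\tag{20}$$

By (6),

$$\sum_kf_k^TAf_k=\mathcal D_{\rm in}(h)+\sum_a\omega_a\phi_a^2 .$$

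For $a\in k$ and $b\in l$ we have $g_k-g_l=(h_a-h_b)-\phi_a+\phi_b$, so

$$g^TLg\le3\,\mathcal D_{\rm out}(h)+3\sum_a\omega_a\phi_a^2 .$$

Adding these two bounds and using (20) gives (10) with $C=3+4\kappa$.

*Proof (part b):* All implied constants depend only on $d$ and $\psi$.

*Basic estimates.* Let $\mu=\lambda_1-\sigma^2$, so that $\Sigma u=\mu u$ and $\|A\|\le2\mu$. The function $\psi$ grows at least linearly at infinity, and the nodes are 1-separated. Every row sum of $\Sigma$ is therefore $O(m\ell^2)$, and so

$$\mu=O(m\ell^2).\tag{21}$$

The separation also implies that all node degrees are $O(1)$.

Call two sensors *close* if they are on the same node or on linked nodes. Their distance is then at most $3d$. Put $\eta=3d/\ell\le3$. For close sensors $a,a'$ and any sensor $b$, the Lipschitz property and $\Sigma u=\mu u$ give

$$e^{-\eta}\le\frac{\Sigma_{a'b}}{\Sigma_{ab}}\le e^\eta,\qquad e^{-\eta}\le\frac{u_{a'}}{u_a}\le e^\eta .\tag{22}$$

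Since $\Sigma_{aa}=1$, it follows that for every link $\{k,l\}$ and every $a\in k$,

$$\hat w_{kl}=\Theta(m^2u_a^2).\tag{23}$$

Fix one sensor $s(k)$ on each node $k$.

*Condition (S1).* Let $a$ be a sensor inside $B$ and $b$ a sensor outside $B$. The path that Model B provides between their nodes contains a link $\{k,l\}$ with $k\in B$ and $l\notin B$. For $s=s(k)$, the triangle inequality gives

$$\|p_a-p_s\|+\|p_s-p_b\|\le\|p_a-p_b\|+8d .$$

A convex function with $\psi(0)=0$ is superadditive. Together with the Lipschitz property and $\ell\ge d$, this gives $\Sigma_{ab}\le e^8\,\Sigma_{as}\Sigma_{sb}$. Summing over the links that leave $B$,

$$u_B^TAu_B\le e^8\sum_{\{k,l\}\in\partial B}\ \sum_{a,b}u_a\Sigma_{a\,s(k)}\Sigma_{s(k)\,b}\,u_b=e^8\mu^2\sum_{\{k,l\}\in\partial B}u_{s(k)}^2 .$$

By (23) and (21), condition (S1) holds with

$$\beta=O(\mu^2/m^2)=O(\mu\ell^2/m).\tag{24}$$

*Condition (S2).* The numbers $\pi_{ab}=\Sigma_{ab}u_b/(\mu u_a)$ form a stochastic matrix. Define

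$$\bar h_a=\sum_b\pi_{ab}h_b,\qquad V_a=\sum_b\pi_{ab}(h_b-h_a)^2 .$$

Then $(h_a-\bar h_a)^2\le V_a$ and

$$\sum_au_a^2V_a=2\,\mathcal D(h)/\mu .\tag{25}$$

For close sensors $a,a'$, (22) gives $|\pi_{a'b}-\pi_{ab}|\le(e^{2\eta}-1)\pi_{ab}$. Therefore

$$|\bar h_{a'}-\bar h_a|=\Big|\sum_b(\pi_{a'b}-\pi_{ab})(h_b-h_a)\Big|=O\big(\sqrt{V_a}/\ell\big).\tag{26}$$

Choose $g_k=\bar h_{s(k)}$. By (26), $\phi_a^2=O(V_a)$, so that

$$\sum_kf_k^TAf_k\le2\mu\sum_au_a^2\phi_a^2=O(\mathcal D(h)).$$

For a link $\{k,l\}$ and any $a\in k$, both $s(k)$ and $s(l)$ are close to $a$. By (23) and (26), $\hat w_{kl}(g_k-g_l)^2=O(m^2u_a^2V_a/\ell^2)$. We average this over the $m$ sensors $a\in k$, sum over the links, and use (25) to obtain

$$g^TLg=O\Big(\frac{m\,\mathcal D(h)}{\mu\ell^2}\Big).$$

With (24), this gives $\beta\,g^TLg=O(\mathcal D(h))$, which proves (10). ∎

### E. Proof of Theorem IV.4

*Proof outline:* We bound the gain of one update in terms of the residual. The local spaces alone give (a). Below the error level in (b), the estimate is entrywise comparable to $u$, so Lemma VII.1 applies without linearization.

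*Proof:* Let the current estimate $x$ be positive. The coordinate vectors of node $q$ and the vectors $x_B/\|x_B\|$ form a nonnegative orthonormal basis of $\mathcal S(x)$. In this basis, the compression of $R$ is nonnegative and irreducible. By the Perron–Frobenius theorem, the next estimate is again positive, after a choice of sign.

Let $\varepsilon=\varepsilon(x)$, $\rho=x^TRx$ and $r=Rx-\rho x$, so that $r^Tx=0$. Let $\Delta\ge0$ be the decrease of the error in the update. The form $(\rho+\Delta)I-R$ is positive semidefinite on $\mathcal S(x)$ and is dominated by $A$. Applying the Cauchy–Schwarz inequality for this form to $x$ and $z$ gives

$$(r^Tz)^2\le\Delta\;z^TAz\qquad\text{for all } z\in\mathcal S(x)\text{ with } z^Tx=0.\tag{27}$$

*Part a.* The choice $z=r_q-(x^Tr_q)x$ gives $\Delta\ge\|r_q\|^2/(\lambda_1-\lambda_M)$. Hence

$$\mathbb E\Delta\ge\frac{\|r\|^2}{K(\lambda_1-\lambda_M)} .$$

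We have $\|r\|^2=\|Ax\|^2-\varepsilon^2$. Since $Ax\perp u$, also $\varepsilon^2=(x^TAx)^2\le\|Ax\|^2\,(1-(u^Tx)^2)$. It follows that

$$\|r\|^2\ge(u^Tx)^2\,\|Ax\|^2\ge u_{\min}^2(\lambda_1-\lambda_2)\,\varepsilon ,$$

where we used $u^Tx\ge u_{\min}\sum_ax_a\ge u_{\min}$.

*Part b.* Since the error never increases, it suffices to treat one iteration with $\varepsilon\le1/(4\mathcal R)$. Write $x=u\circ h$. Then $\mathcal D(h)=\varepsilon$ and $\sum_au_a^2h_a^2=1$. By (11), the entries of $h$ differ by at most $1/2$, so they lie in $[1/2,3/2]$. The current weights thus lie between $\hat w/4$ and $9\hat w/4$. By (12), they have splitting constant $9C$.

Define $F(v)=r^T(h\circ v)$, so that $F(u)=r^Tx=0$. Let $v=u\circ\varphi$ be either a vector in $\mathcal H_q$ or the vector $u_{B(T,q)}$. Put

$$\bar\varphi=\sum_ax_a^2\varphi_a,\qquad z=x\circ(\varphi-\bar\varphi).$$

Then $z\in\mathcal S(x)$, $z^Tx=0$ and $r^Tz=F(v)$. By (11), $|\varphi_a-\bar\varphi|^2\le\mathcal R\,\mathcal D(\varphi)$ for all $a$. The product rule for differences and the triangle inequality give

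$$(z^TAz)^{1/2}=\mathcal D\big(h\circ(\varphi-\bar\varphi)\big)^{1/2}\le\tfrac32\,\mathcal D(\varphi)^{1/2}+\big(\mathcal R\,\mathcal D(\varphi)\,\varepsilon\big)^{1/2}\le2\,\mathcal D(\varphi)^{1/2}.$$

By (27), condition (17) holds with $Z=4\Delta$.

We apply Lemma VII.1 to $e=u\circ(1/h)$, where the reciprocal is entrywise. For this vector,

$$F(e)=r^Tu=\varepsilon\,u^Tx\ge\varepsilon/2,\qquad e^TAe=\mathcal D(1/h)\le16\,\varepsilon .$$

Hence $\varepsilon^2/4\le2\cdot9C\cdot K\cdot4\,\mathbb E\Delta\cdot16\,\varepsilon$. This is $\mathbb E\Delta\ge\varepsilon/(4608\,CK)$.

*Part c.* By (a) and monotonicity, $\varepsilon_i\to0$ with probability one. Fix $0<\gamma'<1/(2C)$. By Theorems III.1(a) and IV.3, the sequence $\varepsilon_i(1-\gamma'/K)^{-i}$ is a nonnegative supermartingale from the first time that $\varepsilon_i\le\varepsilon_0$, where $\varepsilon_0$ is the threshold in Theorem III.1(a). It is therefore bounded with probability one. Letting $\gamma'$ increase to $1/(2C)$ completes the proof. ∎

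### F. Proof of Theorem V.1

*Proof outline:* Every spanning tree of the grid contains a long path with a large part of the network on either side. We spread a residual thinly along this path. Nodes off the path do not see it. Nodes on the path can remove only a small part of it, because rescaling a large branch disturbs many links of the grid.

*Proof:* For (13) we have $u=\mathbf 1\otimes o/\sqrt K$ and $A=L_0\otimes oo^T+8I\otimes(I-oo^T)$. Given $\xi\perp\mathbf 1$, let $e=(L_0^+\xi)\otimes o$, where $L_0^+$ is the pseudoinverse. By (16),

$$\|e\|_1^2=\xi^TL_0^+\xi=\max_g\frac{(\xi^Tg)^2}{g^TL_0g},\qquad\|P_1e\|_1^2=\max_{g\in\mathcal G_q}\frac{(\xi^Tg)^2}{g^TL_0g},\tag{28}$$

where $\mathcal G_q$ contains the vectors in $\mathbb R^K$ that are constant on each $B\in\mathcal B$.

*The summed version.* Here the second maximum equals $\xi_q^2/\deg(q)$. Take $\xi$ to be an eigenvector for the smallest positive eigenvalue $\nu=2-2\cos(\pi/n)=\Theta(1/K)$ of $L_0$. This gives $\gamma\le\nu/2$, while Theorem III.2 gives $\gamma\ge\nu/8$.

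*The path.* Now fix a spanning tree $T$. Let $K$ be large and $t=\lfloor K^{1/5}\rfloor$. Root $T$ at a centroid, so that every subtree below the root has at most $K/2$ nodes.

At most $(4t+1)^2\le25t^2$ nodes have depth at most $2t$. Hence some depth in $(t,2t]$ contains at most $25t$ nodes. The subtrees rooted at that depth together contain at least $K-25t^2\ge K/2$ nodes. One of them thus has at least $K/(50t)$ nodes.

Let $\mathcal P$ be the set of interior nodes of the tree path from the root to the top of this subtree. Then $t\le|\mathcal P|\le2t$. For each $q\in\mathcal P$, the two branches $B'$ and $B''$ at $q$ that contain the ends of the path each have at least $K/(50t)$ nodes.

*The residual.* Let $\zeta$ be the smallest integer such that some $\zeta\times\zeta$ square of lattice points contains at least $|\mathcal P|/100$ nodes of $\mathcal P$. For large $K$ we have $\zeta\ge2$. Let $Y$ be the set of these nodes.

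The concentric $3\zeta\times3\zeta$ square is covered by 36 squares of side $\zeta-1$. By minimality, it contains at most $0.36\,|\mathcal P|$ nodes of $\mathcal P$. Let $Y'$ be the set of nodes of $\mathcal P$ outside it, and define

$$\xi=\frac{\mathbf 1_Y}{|Y|}-\frac{\mathbf 1_{Y'}}{|Y'|}.$$

Every entry of $\xi$ is $O(1/t)$.

Let $g$ equal 1 on the small square and decrease linearly in the maximum-norm distance from it, reaching 0 at distance $\zeta$. It varies by at most $1/\zeta$ on each of $O(\zeta^2)$ links, so $g^TL_0g=O(1)$. Since $\xi^Tg=1$, (28) gives

$$\|e\|_1^2=\Omega(1).\tag{29}$$

*The gain at each node.* If $q\notin\mathcal P$, then $\mathcal P$ lies in a single branch at $q$. Hence $\xi^Tg=0$ for all $g\in\mathcal G_q$, and $P_1e=0$.

If $q\in\mathcal P$, let $g\in\mathcal G_q$ take the values $g'$ on $B'$ and $g''$ on $B''$. Because the entries of $\xi$ sum to zero,

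$$\xi^Tg=\xi_q\,(g_q-g')+(\xi^T\mathbf 1_{B''})\,(g''-g'),\qquad|\xi^T\mathbf 1_{B''}|\le1 .$$

Node $q$ is linked to $B'$, so $(g_q-g')^2\le g^TL_0g$.

The vector $g$ takes at most five values. If $g'\neq g''$, two consecutive values in the interval between $g'$ and $g''$ therefore differ by at least $|g'-g''|/4$. The corresponding level cut separates $B'$ from $B''$. A set of $N\le K/2$ nodes of the square grid has at least $\sqrt N$ boundary links [19], so this cut has $\Omega(\sqrt{K/t})$ links. Hence

$$(g'-g'')^2=O\big(\sqrt{t/K}\big)\;g^TL_0g .$$

It follows that $\|P_1e\|_1^2=O\big(t^{-2}+\sqrt{t/K}\big)$ for each $q\in\mathcal P$. Summing over at most $2t$ such nodes and using (29),

$$\gamma=O\big(t^{-1}+t^{3/2}K^{-1/2}\big)=O(K^{-1/5}).\qquad∎$$
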